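# Single-index quantile regression under a general model for bounded censoring hazards

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under independent censoring, the link function of a single-index quantile model can be estimated at rate $n^{-2/5}$, given a $\sqrt n$-consistent estimator of the index. We determine how far independence can be relaxed. At each time, the censoring hazard may be any member of a given bounded class $\mathcal C$ of functions of a covariate $W$, whose dependence on the index covariates is unrestricted. The link is smooth and strictly monotone, the relevant densities are bounded above and below, and the response density is Lipschitz in time but need not be smooth in the covariates. For every $\mathcal C$, we bound the minimax risks from both sides in terms of $\delta(N)$, the largest margin at which the convex hull of $\mathcal C$ shatters $N$ points. For the index, the risk lies between $n^{-1/2}+\delta(n^{1+\varepsilon})$ and $n^{-1/2}+\delta(n/\log^9n)$, up to constant and logarithmic factors. For a fixed class, either classical rate survives, up to a factor $n^{o(1)}$, if and only if the uniform entropy exponent of $\mathcal C$ is at most two.

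*Keywords and Phrases:* Conditional quantiles, covariate-dependent censoring, minimax lower bound, shattering dimension, balancing weights.

## 1 Introduction

A single-index model for one conditional quantile leaves the rest of the response distribution unspecified. Bücher, El Ghouch and Van Keilegom (2014) show that this flexibility is compatible with right censoring. Given a $\sqrt n$-consistent estimator of the index, their weighted local-linear estimator converges at the univariate rate $n^{-2/5}$. Their condition (C) requires the censoring time to be independent of the response and of all covariates.

Some restriction of this kind is needed, because unrestricted dependence on continuous covariates rules out uniform consistency in missing-data models (Robins and Ritov, 1997). Work on censored regression has supplied sufficient conditions, mostly by smoothing a conditional distribution over the covariates or over an index. See Wang and Wang (2009), Lopez et al. (2013) and De Backer et al. (2020), and Christou and Akritas (2019) for another single-index quantile estimator.

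The closest optimality results concern other functionals. Robins et al. (2009, 2017) obtain minimax rates over Hölder classes. Hirshberg and Wager (2021) show that a Donsker condition on a regression function suffices for estimating its linear functionals, without smoothness of the weights. Mou et al. (2022) use the shattering dimension in lower bounds for off-policy estimation.

In this paper, the censoring model is an arbitrary bounded class, which may change with $n$. We show that one combinatorial quantity governs the estimation of both the index and the quantile function. The lower bound holds for every class, so a Donsker-type entropy condition is necessary up to factors $n^{o(1)}$. The upper bound also holds for every class and needs no estimator of the response distribution. In an additive hazards model with $D$ covariates, it gives an almost $\sqrt n$-consistent index for $D$ nearly as large as $n$. The usual bound $D/n$ on the remainder of a one-step correction would require $D=O(\sqrt n)$.

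Several tools are borrowed. Moment matching of fixed order on sparsely occupied cells is a known device, used recently by Aronow and Lopatto (2026). Our estimator combines the least squares estimator of Aalen (1980), minimax weights as in Hirshberg and Wager (2021), and products of estimators from independent subsamples (Nemirovski, 2000; Newey and Robins, 2018). The geometric step follows ideas of Milman and Pisier (1987) and Dunagan and Vempala (2004).

Section 2 introduces the model and outlines the estimator. Section 3 states the results, and Section 4 evaluates them in examples. The two appendices contain the proofs.

## 2 Model and estimation

We observe $n$ independent copies of $(X,W,Z,\Delta)$, where $Z=\min(Y,C)$, $\Delta=\mathbb 1(Y\le C)$ and $Y,C\ge0$. The covariate $X$ lies in the unit ball $\mathbb B$ of $\mathbb R^d$, $d\ge2$. The covariate $W$ lies in a measurable space $\mathcal W$ and may be a function of $X$. For a fixed $\tau\in(0,1)$, the $\tau$th quantile of $Y$ given $(X,W)=(x,w)$ is
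$$Q(x)=m(x^T\beta_0),\qquad \|\beta_0\|=1. \tag{2.1}$$

Fix a constant $A$ and a nonempty class $\mathcal C$ of measurable functions $\mathcal W\to[0,A]$. We assume that $\mathcal C$ has a countable subclass that is dense for pointwise convergence, so that all choices below can be made measurably. Condition (C) is replaced by the following.

**(C\*)** $Y$ and $C$ are independent given $(X,W)$. For $t\in[0,1]$,
$$\Pr(C>t\mid X,W)=G(t\mid W)=\exp\Big\{-\int_0^tc_s(W)\,ds\Big\},$$
where $(s,w)\mapsto c_s(w)$ is measurable and $c_s\in\mathcal C$ for every $s$.

No regularity in time is required. The class of constants gives independent censoring with a bounded hazard on $[0,1]$.

The size of $\mathcal C$ is measured by the cubes in its convex hull. Let $\delta(N)$ be the supremum of all $\delta\ge0$ for which there are $w_1,\dots,w_N\in\mathcal W$ and $a\in\mathbb R^N$ with
$$a+[-\delta,\delta]^N\subset\operatorname{conv}\{(c(w_1),\dots,c(w_N)):c\in\mathcal C\}. \tag{2.2}$$
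The function $\delta(\cdot)$ is non-increasing. Non-integer arguments are rounded up.

Estimation rests on the variable
$$U(t)=\Delta\mathbb 1(Z\le t)\exp\Big\{-\int_Z^tc_s(W)\,ds\Big\}-\tau\exp\Big\{-\int_0^tc_s(W)\,ds\Big\}. \tag{2.3}$$
If $F$ is the conditional c.d.f. of $Y$, then
$$u(t):=\mathbb E[U(t)\mid X,W]=G(t\mid W)\{F(t\mid X,W)-\tau\}.$$
This function vanishes at $Q(X)$. Its slope there is the density of an uncensored event, which can be estimated by counting. The procedure, specified fully in the appendices, has four steps.

**Step 1.** Using only the covariates, discard a vanishing fraction of the sample and find a subspace outside which the possible hazard vectors have small Gaussian width.

**Step 2.** Estimate the integrals in (2.3) by least squares on that subspace and by a minimum-distance rule for the remainder. Repeat this on about $\log n$ disjoint subsamples.

**Step 3.** Combine these estimators multilinearly and remove the first-order error by predictable balancing weights. This yields estimators of weighted sums of $u$.

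**Step 4.** Solve the resulting estimating equations on thin slabs of the covariate space.

## 3 Asymptotic results

Let $\mathcal P(\mathcal C)$ be the set of all laws satisfying (2.1), (C\*) and the following conditions.

**(B1)** $X$ has a density on $\mathbb B$ with values in $[1/A,A]$.

**(B2)** The first coordinate of $\beta_0$ is at least $1/A$. The link $m:[-1,1]\to[1/4,3/4]$ is twice continuously differentiable, with $1/A\le|m'|\le A$ and $|m''|\le A$.

**(B3)** Given $(X,W)$, the response has on $[0,1]$ a density with values in $[1/A,A]$ that is $A$-Lipschitz in time. Moreover, $\Pr(Y>1\mid X,W)\ge1/A$.

The law of $W$ given $X$ is unrestricted. Let $r_n^\beta$ be the infimum of all $r$ for which some estimator satisfies
$$\sup_{\mathcal P(\mathcal C)}\Pr(\|\hat\beta-\beta_0\|>r)\le1/4 .$$
Define $r_n^Q$ in the same way for $Q(x_0)$, where $\|x_0\|\le1/2$ is fixed. The choice $x_0=0$ gives the link value $m(0)$. Finally, set
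$$\psi_n(\nu)=\inf_{n^{-1/5}\le h\le1/4}\{h^2+\delta(\nu h)\}.$$
Throughout, $A$ exceeds a constant that depends only on $\tau$ and $d$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $n_0$, depending only on $(\varepsilon,A,\tau,d)$, such that, for all $n\ge n_0$ and every class $\mathcal C$ as in Section 2,*
$$r_n^\beta\ge c_\varepsilon\{n^{-1/2}+\delta(n^{1+\varepsilon})\},\qquad r_n^Q\ge c_\varepsilon\,\psi_n(n^{1+\varepsilon}).$$

**Theorem 3.2.** *There are $\gamma$ and $n_0$, depending only on $(A,\tau,d)$, such that, for all $n\ge n_0$ and every class $\mathcal C$ as in Section 2,*
$$r_n^\beta\le(\log n)^\gamma\{n^{-1/2}+\delta(n/\log^9n)\},\qquad r_n^Q\le(\log n)^\gamma\,\psi_n(n/\log^9n).$$

In the laws used for Theorem 3.1, $X$ is uniform and $W$ is a function of one coordinate of $X$. Near the quantile, the density of $Y$ is smooth in all arguments. These laws therefore satisfy conditions (A2)–(A5) of Bücher et al. (2014), with $Y$ and $C$ independent given $X$. If $\delta(N)\not\to0$, neither target has a uniformly consistent estimator.

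For the next result, let $H(t)$ be the supremum, over finitely supported probability measures $\mu$, of the logarithm of the covering number of $\mathcal C$ at radius $t$ in $L^2(\mu)$.

**Corollary 3.3.** *Suppose that $\mathcal C$ does not depend on $n$.*

*(i) If $N^{-1/2}+\delta(N)=N^{-\alpha+o(1)}$, then*
$$r_n^\beta=n^{-\alpha+o(1)},\qquad r_n^Q=n^{-2\alpha/(2+\alpha)+o(1)}.$$

*(ii) The following statements are equivalent:*

- *(a) $r_n^\beta\le n^{-1/2+o(1)}$;*
- *(b) $r_n^Q\le n^{-2/5+o(1)}$;*
- *(c) $\delta(N)\le N^{-1/2+o(1)}$;*
- *(d) $H(t)\le t^{-2+o(1)}$ as $t\to0$.*

The risks are worst cases over the joint law of $(X,W)$. If a relation such as $W=X$ is prescribed, Theorem 3.2 still applies, but Theorem 3.1 need not. The estimator uses knowledge of $\mathcal C$ and $A$. We claim neither computational efficiency nor a limit distribution for it.

## 4 Examples

Let $\epsilon_1,\dots,\epsilon_N$ be independent random signs. Choosing the vertex $a+\delta\epsilon$ in (2.2) shows that
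$$\delta(N)\le\sup_{w_1,\dots,w_N}\mathbb E\sup_{c\in\mathcal C}\frac1N\sum_{i=1}^N\epsilon_ic(w_i). \tag{4.1}$$

**Model 1 (additive hazards).** If $\mathcal C$ lies in a linear space of dimension $D$, then $\delta(N)=0$ for $N>D$. In particular, let $\mathcal W$ be the probability simplex in $\mathbb R^D$ and $\mathcal C=\{w\mapsto b^Tw:b\in[0,A]^D\}$. Then also $\delta(N)=A/2$ for $N\le D$. For $D=\lceil n^\theta\rceil$ with $\theta<1$, the theorems give
$$r_n^\beta=n^{-1/2+o(1)},\qquad r_n^Q=n^{-\min\{2/5,\,2(1-\theta)\}+o(1)}.$$
The link thus loses its rate at $D=n^{4/5}$, earlier than the index. For $\theta>1$, both risks stay bounded away from zero.

**Model 2 (smooth hazards).** Let $\mathcal C$ consist of the functions $[0,1]^p\to[0,A]$ in a Hölder ball of order $s>0$. Disjoint bumps give $\delta(N)\ge\mathrm{const}\cdot N^{-s/p}$. The reverse bound holds because (2.2) produces $2^N$ functions that are $2\delta$ apart, while the sup-norm entropy is $O(\delta^{-p/s})$. Corollary 3.3(i) applies with $\alpha=\min(s/p,1/2)$.

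**Model 3 (an unknown censoring index).** Let $\mathcal W$ be the unit ball of $\mathbb R^p$ and $c(w)=g(b^Tw)$, where $\|b\|=1$ and $g:[-1,1]\to[0,A]$ ranges over a Hölder ball of order $s$. Both $g$ and $b$ may vary arbitrarily with time. Fixing $b$ gives $\delta(N)\ge\mathrm{const}\cdot N^{-s}$. The entropy is $O(t^{-1/s})$, so (4.1) and Dudley's bound give $\delta(N)\le N^{-\min(s,1/2)+o(1)}$. Hence $\alpha=\min(s,1/2)$ for every fixed $p$.

## Appendix A: Proofs of the main results

**Proof of Theorem 3.1.** It suffices to construct two priors on $\mathcal P(\mathcal C)$, each with a fixed value of the target, whose mixtures of sample laws are at total variation distance less than $1/2$. The risk is then at least half the distance between the two values.

*A family of conditional laws.* Put $k=\lceil2/\varepsilon\rceil$ and $\lambda=-2\log(1-\tau)$. Choose smooth functions with values in $[0,1]$ as follows:

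- $\Psi_1,\dots,\Psi_k$ have disjoint supports in $(0,1/12)$;
- $\varphi_j$ is supported in $\{\Psi_j=1\}$, and all $\varphi_j$ have the same integral $\mu>0$;
- $\Phi$ and $\Phi_0$ increase from 0 to 1 on $[1/12,1/6]$ and on $[1/6,1/4]$, respectively, and do not depend on $k$.

For $(\sigma,z)\in[-r,r]^{2k}$ with $r\le1/2$, and for small $\delta>0$ and $|\kappa|$, define
$$\xi_j=\frac{z_j}{1+\sigma_j},\qquad \zeta=\zeta_{\delta,\kappa}(\sigma,z)=\delta^{-1}\Big[\exp\Big\{\delta\Big(\kappa-\mu\sum_j\xi_j\Big)\Big\}-1\Big].$$
Given $a\in[\delta,A-\delta]$ and $x\in\mathbb B$, set, for $t\ge0$,
$$c_t=a+\delta\sum_j\xi_j\varphi_j(t),$$
$$R(t)=e^{-(\lambda+a)t}\Big\{1+\sum_j\sigma_j\Psi_j(t)+\delta\zeta\Phi(t)\Big\}\big\{1+(e^{\lambda bx_1}-1)\Phi_0(t)\big\}.$$
Let $C$ have hazard $c_t$. Independently, let $Y$ have survival function $S(t)=R(t)\exp(\int_0^tc_s\,ds)$.

Choose first $b>0$ small, depending on $\tau$. Then take $r$, $\delta$ and $|\kappa|$ below a small constant depending on $(k,\tau)$. This makes $S$ as close as we wish to $e^{-\lambda t}$ in $C^2[0,1]$. For $t\ge1/4$ we have $S(t)=\exp(-\lambda t+\lambda bx_1+\delta\kappa)$. Hence $S$ is a survival function satisfying (B3), and its $\tau$th quantile is
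$$1/2+bx_1+\delta\kappa/\lambda. \tag{A.1}$$

The density of $(Z,\Delta)$ equals $c_tR(t)$ for $\Delta=0$ and $-R'(t)-c_tR(t)$ for $\Delta=1$. Since
$$c_tR(t)=aR(t)+\delta e^{-(\lambda+a)t}\sum_jz_j\varphi_j(t),$$
this density is affine in $(\sigma,z,\zeta)$, with coefficients that do not involve $\kappa$.

*Matching moments.* The function $\zeta_{\delta,\kappa}$ extends continuously to $\delta=0$, with $\zeta_{0,0}=-\mu\sum_jz_j/(1+\sigma_j)$. We claim that no nonzero polynomial in $(\sigma,z,\zeta)$ of degree at most $k$ vanishes on the graph of $\zeta_{0,0}$.

Indeed, over the field of rational functions of $(\sigma,z)$, such a polynomial would be divisible by
$$\zeta\prod_j(1+\sigma_j)+\mu\sum_jz_j\prod_{l\ne j}(1+\sigma_l).$$
The two coefficients of this linear polynomial in $\zeta$ are coprime. By Gauss's lemma, divisibility then holds in the polynomial ring. This is impossible, because the divisor has degree $k+1$.

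Let $v_{\delta,\kappa}$ be the vector of all monomials of degree at most $k$ in $(\sigma,z,\zeta_{\delta,\kappa})$, including the constant. Let $\mathbb E_0$ denote expectation under the uniform law on $[-r,r]^{2k}$. By the claim, $\Sigma_{\delta,\kappa}=\mathbb E_0[v_{\delta,\kappa}v_{\delta,\kappa}^T]$ is invertible at $(0,0)$. By continuity, there is $\kappa_0>0$ such that
$$p_{\delta,\kappa}=1+v_{\delta,\kappa}^T\Sigma_{\delta,\kappa}^{-1}\,\mathbb E_0[v_{\delta,0}-v_{\delta,\kappa}]$$
is positive whenever $\delta,|\kappa|\le\kappa_0$. It satisfies
$$\mathbb E_0[p_{\delta,\kappa}v_{\delta,\kappa}]=\mathbb E_0[v_{\delta,0}], \tag{A.2}$$
so in particular it is a probability density.

Consider at most $k$ individuals who share $a$ and $(\sigma,z)$. Their likelihood is a polynomial of degree at most $k$ in $(\sigma,z,\zeta)$. By (A.2), their mixture law under $\kappa$ and $p_{\delta,\kappa}$ equals their mixture law under $\kappa=0$ and the uniform prior.

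*The two hypotheses.* Let $X$ be uniform on $\mathbb B$, and let $\kappa_1\le\kappa_0$ be a small positive constant. Under the null hypothesis, $\kappa\equiv0$. The alternative depends on the target.

- For the index, put $h=1$ and $\kappa(x)=\kappa_1x_2$.
- For $Q(x_0)$, take $h\in[n^{-1/5},1/4]$ and $\kappa(x)=\kappa_1\chi\{(x_1-x_{0,1})/h\}$. Here $\chi$ is smooth, supported in $[-1,1]$, and satisfies $0\le\chi\le\chi(0)=1$.

In both cases let $N=\lceil n^{1+\varepsilon}h\rceil$ and $\delta=\min\{\delta(N)/2,\kappa_0,h^2\}$, and suppose that $\delta>0$. By (A.1), both hypotheses satisfy (2.1) and (B2). Their targets differ by at least a constant multiple of $\delta$.

Take $w_l$ and $a_l$ from (2.2). For the index, cut $\mathbb B$ into $N-1$ slices of equal width in $x_2$. For $Q(x_0)$, cut the region $|x_1-x_{0,1}|\le h$ into $N-1$ slices of equal width in $x_1$. Put $W=w_l$ on slice $l$ and $W=w_N$ elsewhere.

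At $w_l$, use the family above with $a=a_l$, drawing $(\sigma,z)$ independently for each $l$. Under the null hypothesis, the draw is uniform. Under the alternative, it has density $p_{\delta,\kappa(x^l)}$, where $x^l$ is a point of slice $l$. At $w_N$ it is uniform under both hypotheses.

Replacing $\kappa(x)$ by $\kappa(x^l)$ on each slice changes the law of the sample by $O(nh/N)=O(n^{-\varepsilon})$ in total variation. After this replacement, the two mixtures agree conditionally on the covariates, unless some slice contains more than $k$ individuals. That event has probability $O\{N(nh/N)^{k+1}\}=O(1/n)$. The total variation distance therefore tends to zero, uniformly in $h$ and $\mathcal C$.

*Nonconvex classes.* The hazard vector $(c_t(w_l))_l$ stays in the cube (2.2), so (C\*) holds if $\mathcal C$ is convex. In general, write this vector as a convex combination of finitely many fixed members of $\mathcal C$, with weights continuous in $t$. This is possible by multilinear interpolation between the vertices of the cube.

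Divide $[0,1]$ into $M$ equal intervals. On each, independently, use one member of $\mathcal C$, drawn with the weights at the left endpoint. Keep the law of $Y$ and the hazard after time 1 unchanged. The resulting laws belong to $\mathcal P(\mathcal C)$.

Let $M\to\infty$ with $n$ fixed. The integrated hazards converge in probability to the original ones. The hazards at distinct times are eventually independent, and their means converge to the original values. By bounded convergence, the mixture likelihoods converge almost everywhere, and by Scheffé's lemma they converge in total variation. A large $M$ thus gives valid priors.

*Conclusion.* We have obtained lower bounds of order $\delta(n^{1+\varepsilon})$ for the index and $\min\{h^2,\delta(n^{1+\varepsilon}h)\}$ for $Q(x_0)$.

Now let $W$ be constant, fix one admissible censoring law, and use the response laws above with $\sigma=z=0$. Even if $Y$ is observed, the squared Hellinger distance between the hypotheses is $O(\kappa_1^2\delta^2h)$ per observation. The choices $(\delta,h)=(n^{-1/2},1)$ and $(n^{-2/5},n^{-1/5})$, with $\kappa_1$ small, give lower bounds of order $n^{-1/2}$ and $n^{-2/5}$.

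Finally, let $h_*$ be the supremum of the $h\in[n^{-1/5},1/4]$ with $h^2\le\delta(n^{1+\varepsilon}h)$, or $n^{-1/5}$ if there is none. We have shown that $r_n^Q\ge\mathrm{const}\cdot h_*^2$. If $h_*\le1/8$, evaluation at $2h_*$ gives $\psi_n(n^{1+\varepsilon})\le8h_*^2$. Otherwise the assertion follows from $\psi_n\le1+A$. ∎

**Notation.** From now on, $L=\log n$, and $a\lesssim b$ means $a\le L^\gamma b$ for large $n$, with $\gamma$ depending only on $(A,\tau,d)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-M})$ for every $M$, uniformly in all parameters. Polynomially many such events hold simultaneously w.o.p.

**Proof of Theorem 3.2.** Let $\rho=n^{-1/2}+\delta(n/L^9)$. Both targets are bounded, so we may assume that the rate to be proved is smaller than a sufficiently large negative power of $L$. All bounds below hold w.o.p.

Split the sample into three parts of nearly equal size. Within a part, Appendix B discards $O(n/L)$ individuals and gives each individual the labels *target* and *reserve* with probability $1/4$ each. Lemma B.5 estimates sums $\sum b_iu_i(t_i)$ over the retained targets, with bounded $b_i$, to within $\lesssim n\rho$.

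Write $Q_i=Q(X_i)$. By (B3) and (C\*),
$$u_i(t)=\kappa_i(t)(t-Q_i),\qquad \kappa_i(t)\asymp1,\qquad \kappa_i(t)=\kappa_i+O(|t-Q_i|), \tag{A.3}$$
where $\kappa_i$ is the density of an uncensored event at $Q_i$. Likewise, for $0\le t\le1-h$,
$$\Pr(\Delta_i=1,\ t<Z_i\le t+h\mid X_i,W_i)=h\{\kappa_i+O(h+|t-Q_i|)\}. \tag{A.4}$$

*Slabs.* For a unit vector $\alpha$, $|v|\le1/2$ and $n^{-1/4}\le h\le1/4$, consider the slab
$$\{x\in\mathbb B:-h/2\le\alpha^Tx-v<h/2\}.$$
On it, let $p(x)=(1,(\alpha^Tx-v)/h,x^TO_\alpha)^T$, where the columns of $O_\alpha$ form an orthonormal basis of $\alpha^\perp$.

The slab has probability $\asymp h$. For $\|\theta\|=1$, its intersection with $\{|\theta^Tp|\le\eta\}$ has probability $O(\eta h)$. These sets form a VC class, so their counts deviate uniformly from their means by $\lesssim\sqrt n$, which is $o(nh)$. Hence every slab contains $O(nh)$ individuals and at least $2c_0nh$ targets, for a constant $c_0>0$.

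Call a slab *rich* if at least $c_0nh$ of its targets are retained. Taking $\eta$ small shows that sums over the retained targets of a rich slab satisfy
$$\sum|\theta^Tp(X_i)|\asymp nh\|\theta\|,\qquad \sum\{\theta^Tp(X_i)\}^2\asymp nh\|\theta\|^2. \tag{A.5}$$
For each $\alpha$, all but a fraction $O(1/L)$ of the slabs with $v\in h\mathbb Z\cap[-1/2,1/2]$ are rich.

*An initial index.* Use the first part and $h=\sqrt\rho$. Let $\alpha$ and $y$ range over $1/n$-nets of the sphere and of $[0,1]$. For each rich slab with $v\in h\mathbb Z$, estimate $\sum u_i(y)$ over every subset cut out of the slab by a half-space. There are polynomially many such subsets. Choose $(\alpha,v,y)$ to minimize the largest absolute estimate.

Since $m$ is monotone, the set $\{i:u_i(y)\ge0\}$ is cut out by a half-space. The largest absolute true sum is therefore $\asymp\sum|y-Q_i|$. This is $O(nh^2)$ at the net points nearest to $\beta_0$ and $m(v)$. The minimizer thus satisfies $\sum|y-Q_i|\lesssim n\rho$.

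If $v_y$ minimizes $|y-m(\cdot)|$, then $|y-Q_i|\ge|X_i^T\beta_0-v_y|/A$. Hence (A.5) gives $nh\|O_\alpha^T\beta_0\|\lesssim n\rho$. Choosing $\tilde\beta=\pm\alpha$ with nonnegative first coordinate, we obtain
$$\|\tilde\beta-\beta_0\|\lesssim\sqrt\rho .$$

*Local fits.* From now on $\alpha=\tilde\beta$. On a slab of width $h$, Taylor's formula at $v$ gives $|Q-p^T\theta^*|\lesssim h^2+\rho$, where $\theta^*$ has the three blocks
$$m(v)+vm'(v)(\tilde\beta^T\beta_0-1),\qquad hm'(v)\tilde\beta^T\beta_0,\qquad m'(v)O_{\tilde\beta}^T\beta_0. \tag{A.6}$$
On a rich slab of the second part, let $\hat\theta$ minimize the norm of the estimate of $\sum p(X_i)u_i\{\theta^Tp(X_i)\}$. The minimum is taken over the polynomially many $\theta\in n^{-1}\mathbb Z^{d+1}$ for which $\theta^Tp\in[0,1]$ on the slab. If these sums are estimated within $e$, then (A.3) and (A.5) yield
$$\|\hat\theta-\theta^*\|\lesssim h^2+\rho+e/(nh). \tag{A.7}$$

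*The quantile.* Take $h\ge n^{-1/5}$ and $v=\tilde\beta^Tx_0$. Apply Appendix B only to the $\asymp nh$ individuals of the second part who lie in this slab. The slab is then rich, and $e\lesssim\sqrt{nh}+nh\,\delta(nh/L^9)$. By (A.7),
$$|\hat\theta^Tp(x_0)-Q(x_0)|\lesssim h^2+\delta(nh/L^9).$$
Minimizing over $h$ proves the bound on $r_n^Q$.

*The index.* Take $h=\sqrt\rho$ again, and apply Appendix B to the whole second part and to the whole third part. Let $\mathcal J$ index the slabs with $v\in h\mathbb Z$ that are rich in both, so that $|\mathcal J|\asymp1/h$. By (A.7), the fits from the second part satisfy $\|\hat\theta_j-\theta_j^*\|\lesssim h$.

For an individual of the third part in slab $j$, put $p_i=p(X_i)$ and $t_i=\hat\theta_j^Tp_i$. Then $|t_i-Q_i|\lesssim h$. Summing over the retained individuals of that slab, define
$$\Gamma_j=\frac1{nh}\sum_{\rm target}\kappa_ip_ip_i^T,\qquad \hat\Gamma_j=\frac1{nh^2}\sum_{\rm reserve}\Delta_i\mathbb 1(t_i<Z_i\le t_i+h)\,p_ip_i^T .$$
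Condition on the first two parts and on all covariates. By (A.4), the means of these matrices differ by $\lesssim h$. By Bernstein's inequality, their fluctuations are $\lesssim(nh^2)^{-1/2}\le h$. Thus $\|\hat\Gamma_j-\Gamma_j\|\lesssim h$, and both inverses are bounded by (A.5).

By (A.3), $(nh)^{-1}\sum_{\rm target}p_iu_i(t_i)$ differs from $\Gamma_j(\hat\theta_j-\theta_j^*)$ by $\lesssim h^2$. It follows that
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Big\{\hat\theta_j-\frac1{nh}\sum_{\rm target}\hat\Gamma_j^{-1}p_iu_i(t_i)\Big\}$$
is within $\lesssim\rho$ of $\bar\theta=|\mathcal J|^{-1}\sum_j\theta_j^*$. Each coordinate of the double sum is a single sum covered by Lemma B.5. We can therefore estimate $\bar\theta$ within $\lesssim\rho$.

By (A.6), $\beta_0$ is a positive multiple of $\tilde\beta+hO_{\tilde\beta}\bar\theta_3/\bar\theta_2$, where the subscripts denote blocks. Here $|\bar\theta_2|\asymp h$ and $\|\bar\theta_3\|\lesssim h$. Substituting the estimate of $\bar\theta$ and normalizing gives an error $\lesssim\rho$. ∎

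**Proof of Corollary 3.3.** For $h\ge n^{-1/5}$ we have $h^2\ge(nh)^{-1/2}$. Part (i) thus follows by minimizing $h^2+(nh)^{-\alpha}$ and letting $\varepsilon\to0$.

In (ii), statement (c) implies (a) and (b) by Theorem 3.2. It implies (d) by (B.1) below. Conversely, (d) implies (c) by (4.1) and Dudley's entropy bound, truncated at $N^{-1/2}$.

Suppose that (c) fails. Then $\delta(N)\ge N^{-\alpha}$ for some $\alpha\in(0,1/2)$ and infinitely many $N$. Theorem 3.1 with $n=\lfloor N^{1/(1+\varepsilon)}\rfloor$ contradicts (a) for small $\varepsilon$. For $n=\lfloor N^{(1+\alpha/2)/(1+\varepsilon)}\rfloor$, distinguishing between $h\le N^{-\alpha/2}$ and $h>N^{-\alpha/2}$ gives $\psi_n(n^{1+\varepsilon})\ge N^{-\alpha}$. This contradicts (b) for small $\varepsilon$. ∎

## Appendix B: Auxiliary results for the proof of Theorem 3.2

Consider $n$ individuals with fixed covariates, and now put $\rho=n^{-1/2}+\delta(n/L^8)$. Identify $c\in\mathcal C$ with the vector $(c(W_i))_i$, and let $K$ be the closed convex hull of $\mathcal C\cup(-\mathcal C)$.

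For a bounded set $B$, let $\ell(B)=\mathbb E\sup_{y\in B}g^Ty$, where $g$ is standard normal. Recall that $\ell(TB)\le\|T\|\ell(B)$ for linear maps $T$. We use two published results.

First, let $\mathcal F$ be a class of functions bounded by one, and let $\mu$ be a probability measure. Mendelson and Vershynin (2003, Theorem 1) show that the covering numbers satisfy
$$\log N(t,\mathcal F,L^2(\mu))\le C_1\operatorname{vc}(\mathcal F,c_1t)\log(2/t),\qquad 0<t<1, \tag{B.1}$$
with absolute constants. Here $\operatorname{vc}(\mathcal F,t)$ is the largest number of points $w_i$ on which, for suitable levels $a_i$, every pattern of the inequalities $f(w_i)\le a_i$ and $f(w_i)\ge a_i+t$ is realized. By the separation theorem, the convex hull of the realizing functions contains $\prod_i[a_i,a_i+t]$. Hence $\operatorname{vc}(\operatorname{conv}\mathcal C,t)<N$ whenever $t>2\delta(N)$.

Second, let $B\subset\mathbb R^n$ be a symmetric convex body with norm $\|\cdot\|_B$. By the theorem of Figiel, Tomczak-Jaegermann and Pisier (Pisier, 1989, Theorems 2.5 and 3.11), there is a positive definite matrix $T$ such that
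$$\mathbb E\|Tg\|_B\le1,\qquad \ell(T^{-1}B)=O(nL). \tag{B.2}$$

**Lemma B.1.** *There are a set $I$, omitting $O(n/L)$ individuals, and an orthogonal projection $P$ on $\mathbb R^I$, both determined by the covariates, such that*
$$\max_iP_{ii}\le2L^{-5},\qquad \ell\{(\mathrm{Id}-P)K_I\}\lesssim n\rho ,$$
*where $K_I$ is the restriction of $K$ to $I$.*

*Proof.* Put $j=\lceil n/L^7\rceil$. By (B.1), $\operatorname{conv}\mathcal C$ can be covered by $e^{O(j)}$ Euclidean balls of radius $O(\rho\sqrt n)$. The same holds for $K$, since its elements are limits of vectors $\lambda c-(1-\lambda)c'$ with $c,c'\in\operatorname{conv}\mathcal C$ and $\lambda\in[0,1]$. It then also holds for the closed $\rho\sqrt n$-neighborhood $B$ of $K$.

Take $T$ from (B.2), with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. By Markov's inequality, $\Pr(Tg\in2B)\ge1/2$. The projection of $Tg$ on the first $j$ eigenvectors has density at most $\sigma_j^{-j}$. The volume formula for $j$-dimensional balls therefore gives
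$$\frac12\le e^{O(j)}\Big(\frac{\rho\sqrt n}{\sigma_j\sqrt j}\Big)^j,$$
so that $\sigma_j\lesssim\rho$. Let $V_0$ be the matrix of these eigenvectors, and put $P_0=V_0V_0^T$. Then
$$\ell\{(\mathrm{Id}-P_0)K\}\le\|(\mathrm{Id}-P_0)T\|\,\ell(T^{-1}B)\lesssim n\rho .$$

Let $v_i^T$ be the rows of $V_0$, and put $\Sigma_I=n^{-2}\mathrm{Id}+\sum_{i\in I}v_iv_i^T$. Starting from all individuals, repeatedly delete one with $v_i^T\Sigma_I^{-1}v_i>L^{-5}$. Each deletion multiplies $\det\Sigma_I$ by at most $1-L^{-5}$. Since the determinant lies in $[n^{-2j},2^j]$, the process stops after $O(jL^6)=O(n/L)$ deletions.

Restrict $V_0$ to the remaining rows. Let $P$ project on its left singular vectors with singular values at least $1/n$. Then $P_{ii}\le2v_i^T\Sigma_I^{-1}v_i\le2L^{-5}$. Moreover, $\|(\mathrm{Id}-P)(P_0c)_I\|\le\|c\|/n$ for $c\in K$. This component therefore adds only $O(1)$ to the width. ∎

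From now on all vectors are indexed by $I$, and we write $K$ for $K_I$. Let $q=\lceil L\rceil$. Independently of the data, assign each individual to the targets or to the reserve, with probability $1/4$ each, or to one of $2q+1$ equally likely *control groups*.

For a given control group, let $S_t$ be the set of its members in $I$ with $Z_i\ge t$. Each $i\in I$ belongs to $S_1$ independently, with probability at least $2\pi$, where $\pi=e^{-A}/\{A(8q+4)\}\asymp1/L$.

Write $P=VV^T$, where $V$ has orthonormal columns, and let $D_S$ be the coordinate projection on $S\subset I$. Call $S$ *regular* if $V^TD_SV\succeq(\pi/2)\mathrm{Id}$. For regular $S$, put $\Pi_S=V(V^TD_SV)^{-1}V^TD_S$. Otherwise put $\Pi_S=0$. In both cases $\Pi_S\Pi_S^T\preceq(2/\pi)P$. Hence $\|\Pi_S\|\lesssim1$, and the rows of $\Pi_S$ have norm $O(L^{-2})$. For regular $S$ we have $\Pi_SP=P$, and therefore
$$\ell\{(\mathrm{Id}-\Pi_S)K\}\lesssim n\rho. \tag{B.3}$$

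**Lemma B.2.** *There is a deterministic $R\lesssim1$ such that, w.o.p., every $S_t$ with $t\le1$ is regular and all $c\in K$ satisfy*
$$\|c\|_1\le R(\sqrt n\,\|D_{S_t}c\|+n\rho),\qquad \|c\|\le R(\|D_{S_t}c\|+\sqrt{n\rho}).$$

*Proof.* By monotonicity it suffices to take $t=1$. Couple $S_1$ so that it contains two independent Bernoulli$(\pi)$ subsets $S'$ and $S''$ of $I$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), $S'$ fails to be regular with probability at most $n\exp\{-\pi/(8\max_iP_{ii})\}$. Hence $S'$ and $S_1$ are regular w.o.p.

Condition on a regular $S'$, and write $c=e+y$ with $e=\Pi_{S'}c$. For $k\in\{1,2\}$, the function $\phi(y)=\min(|y|,1)^k$ is bounded and 2-Lipschitz. By symmetrization, contraction and (B.3),
$$\mathbb E\sup_{c\in K}\sum_i\{\pi-\mathbb 1(i\in S'')\}\phi(y_i)\lesssim n\rho .$$
By the bounded differences inequality, the supremum exceeds its mean by at most $L\sqrt n$, w.o.p. Thus $\sum_i\phi(y_i)\lesssim\sum_{i\in S''}|y_i|^k+n\rho$, uniformly in $c$.

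Since $|c_i|\le A$, we have $|c_i|^k=O\{\phi(y_i)+|e_i|^k\}$. Finally, $\|e\|+\|D_{S''}y\|\lesssim\|D_{S_1}c\|$. Both inequalities follow, the first with Cauchy–Schwarz. ∎

Let $N_i(t)=\mathbb 1(Z_i\le t,\Delta_i=0)$ for members of the control group, and $N_i=0$ otherwise. Call a quantity *external* to the group if it depends only on the covariates, the labels and the outcomes outside the group. Given all external information, $M_t=N_t-\int_0^tD_{S_s}c_s\,ds$ is a martingale. For predictable $\omega_t$ with $\|\omega_t\|\le a$ and $\|\omega_t\|_\infty\le b$, Bernstein's inequality for martingales (van de Geer, 1995, Lemma 2.1) gives, for $H>0$,
$$\Pr\Big(\Big|\int_0^1\omega_t^TdM_t\Big|>2a\sqrt{AH}+4bH\Big)\le2e^{-H}. \tag{B.4}$$

**Lemma B.3.** *Let $t\mapsto x_t\in\mathbb R^I$ be an external measurable path. One control group yields estimators of $\int_0^1x_t^Tc_t\,dt$ with the following properties.*

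*(i) If $\sup_t\|x_t\|_\infty\le1$, the error is $\lesssim n\rho$ w.o.p.*

*(ii) If $\sup_t\|x_t\|\le1$ and $H\ge1$ is given, the error is $\lesssim\sqrt{n\rho}+\sqrt H$ on the event of Lemma B.2, outside an event of conditional probability at most $2e^{-H}$.*

*Proof.* Among the vectors $\omega$ supported on $S_t$ with $\|\omega\|\le a$, let $\omega_t$ be the shortest minimizer of $\max_{c\in K}(x_t-\omega)^Tc$. This process is predictable. By the minimax theorem, the minimum equals
$$\max_{c\in K}\{x_t^Tc-a\|D_{S_t}c\|\}.$$
Since $K$ is symmetric, this value bounds $|(x_t-\omega_t)^Tc_t|$.

For (i), take $a=R\sqrt n$. The value is at most $Rn\rho$ by Lemma B.2. Use the estimator $\int\omega_t^TdN_t$, and apply (B.4) with $b=a$ and $H=L^2$.

For (ii), take $a=R$, so that the value is at most $R\sqrt{n\rho}$. Before integrating, set to zero all entries of $\omega_t$ whose absolute value exceeds $b=R/\sqrt H$. This changes $\omega_t^Tc_t$ by at most $Aa^2/b=AR\sqrt H$. Now apply (B.4). ∎

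**Lemma B.4.** *Let the intervals $J_i\subset[0,1]$ be external to two control groups, and put $\Lambda_i=\int_{J_i}c_t(W_i)\,dt$. These groups yield an estimator $\Xi\in[-1,A+1]^I$ of the form $\Xi=\Lambda+\eta+r$, where $\|r\|^2\lesssim n\rho$ w.o.p. Moreover, for every $y$ external to both groups, $|y^T\eta|\lesssim\|y\|$ w.o.p.*

*Proof.* Let $B_t=\operatorname{diag}\{\mathbb 1(t\in J_i)\}$, and let $\Pi_t=\Pi_{S_t}$ refer to the first group. Then $\int B_t\Pi_t\,dN_t=\Lambda+\eta-\theta$, where
$$\eta=\int_0^1B_t\Pi_t\,dM_t,\qquad \theta=\int_0^1B_t(\mathrm{Id}-\Pi_t)c_t\,dt .$$
The claim about $y^T\eta$ follows from (B.4). Since the rows of $\Pi_t$ have norm $O(L^{-2})$, (B.4) also gives $\|\eta\|_\infty\le1$ w.o.p.

Condition on the first group, and suppose that its risk sets are regular. Then $\theta$ belongs to the known set $\Theta$ obtained by letting $c_t$ range over all measurable paths in $K$. By (B.3),
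$$\ell(\Theta)\le\int_0^1\ell\{B_t(\mathrm{Id}-\Pi_t)K\}\,dt\lesssim n\rho .$$
By Sudakov's inequality, $\Theta$ has a $\sqrt{n\rho}$-net $\mathcal N$ with $\log|\mathcal N|\lesssim n\rho$.

For each normalized difference $x$ of two net points, estimate $x^T\theta$ from the second group. To do so, apply Lemma B.3(ii), after rescaling, with $x_t=(\mathrm{Id}-\Pi_t)^TB_tx$ and $H=2\log|\mathcal N|+L^2$. By a union bound, all errors are $\lesssim\sqrt{n\rho}$ w.o.p.

Let $\hat\theta\in\mathcal N$ minimize the largest discrepancy from these estimates, and let $\theta'$ be the net point nearest to $\theta$. Both have discrepancy $\lesssim\sqrt{n\rho}$. Taking $x$ parallel to $\hat\theta-\theta'$ gives $\|\hat\theta-\theta\|\lesssim\sqrt{n\rho}$.

Define $\Xi$ by clipping each coordinate of $\int B_t\Pi_t\,dN_t+\hat\theta$ to $[-1,A+1]$. When $\|\eta\|_\infty\le1$, the coordinates of $\Lambda+\eta$ lie in that interval. Hence $r=\Xi-\Lambda-\eta$ satisfies $|r_i|\le|\hat\theta_i-\theta_i|$. ∎

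**Lemma B.5.** *Let $b_i\in[-1,1]$ and $t_i\in[0,1]$ depend only on the covariates, the labels and the outcomes in the reserve. Then the sum of $b_iu_i(t_i)$ over the targets in $I$ can be estimated with error $\lesssim n\rho$, w.o.p.*

*Proof.* By Hoeffding's inequality, the sum is within $L\sqrt n$ of $\sum b_iU_i(t_i)$, w.o.p. By (2.3), the latter consists of two sums of the form $\sum_ix_ie^{-\Lambda_i}$, where $|x_i|\le1$. The $x_i$ and the intervals $J_i$ are observed and external to all control groups. It suffices to estimate one such sum.

Lemma B.4, applied to $q$ disjoint pairs of groups, gives estimators $\Xi^1,\dots,\Xi^q$. Write $\Xi_i=(\Xi_i^1,\dots,\Xi_i^q)$ and $e^l=\Xi^l-\Lambda=\eta^l+r^l$. Define
$$\phi(z_1,\dots,z_q)=\sum_{k=0}^q\frac{(-1)^k}{k!}\,z_1\cdots z_k .$$
This function is affine in each argument. On $[-1,A+1]^q$, it and its partial derivatives are bounded by $e^{A+1}$. Moreover, $|\phi(z,\dots,z)-e^{-z}|\le1/n$ for $z\in[0,A]$ and large $n$. Consider
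$$\sum_ix_i\Big\{\phi(\Xi_i)+\sum_{l=1}^q\partial_l\phi(\Xi_i)(\Lambda_i-\Xi_i^l)\Big\}. \tag{B.5}$$
Its only unknown part is linear in $\Lambda$, with coefficients $\lesssim1$ that are external to the last control group. By Lemma B.3(i), we can estimate (B.5) within $\lesssim n\rho$.

It remains to compare (B.5) with $\sum_ix_i\phi(\Lambda_i,\dots,\Lambda_i)$. Replace the arguments $\Xi_i^l$ by $\Lambda_i$ one at a time, first in $\phi$ and then in each $\partial_l\phi$. The two telescoping sums show that the difference is exactly
$$\sum_{k<l}\sum_iy_i^{kl}e_i^ke_i^l .$$
Here $y_i^{kl}$ is $x_i$ times a value of $\partial_k\partial_l\phi$ whose $j$th argument is either $\Lambda_i$ or $\Xi_i^j$. This derivative does not depend on arguments $k$ and $l$. Hence $y=y^{kl}$ is bounded and external to the four groups behind $\Xi^k$ and $\Xi^l$.

With $\circ$ denoting the coordinatewise product,
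$$\sum_iy_ie_i^ke_i^l=(y\circ e^l)^T\eta^k+(y\circ r^k)^T\eta^l+\sum_iy_ir_i^kr_i^l .$$
The vector $e^l$ has bounded coordinates. By Lemma B.4, the three terms are therefore $\lesssim\sqrt n$, $\lesssim\sqrt{n\rho}$ and $\lesssim n\rho$, w.o.p. Summing over the fewer than $q^2$ pairs completes the proof. ∎

## References

Aalen, O. O. (1980). A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statist. 2*, 1–25.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bücher, A., A. El Ghouch, and I. Van Keilegom (2014). Single-index quantile regression models for censored data. ISBA Discussion Paper 2014/01. A later version was published in 2021. Condition labels refer to the 2014 version.

Christou, E. and M. G. Akritas (2019). Single index quantile regression for censored data. *Stat. Methods Appl. 28*, 655–678.

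De Backer, M., A. El Ghouch, and I. Van Keilegom (2020). Linear censored quantile regression: a novel minimum-distance approach. *Scand. J. Statist. 47*, 1275–1306.

Dunagan, J. and S. Vempala (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci. 68*, 335–373.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Ann. Statist. 49*, 3206–3227.

Lopez, O., V. Patilea, and I. Van Keilegom (2013). Single index regression models in the presence of censoring depending on the covariates. *Bernoulli 19*, 721–747.

Mendelson, S. and R. Vershynin (2003). Entropy and the combinatorial dimension. *Invent. Math. 152*, 37–55.

Milman, V. D. and G. Pisier (1987). Gaussian processes and mixed volumes. *Ann. Probab. 15*, 292–304.

Mou, W., M. J. Wainwright, and P. L. Bartlett (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

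Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math. 1738*, 85–277.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

Robins, J. M., L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist. 45*, 1951–1987.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med. 16*, 285–319.

Robins, J. M., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat. 3*, 1305–1321.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math. 12*, 389–434.

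van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist. 23*, 1779–1801.

Wang, H. J. and L. Wang (2009). Locally weighted censored quantile regression. *J. Amer. Statist. Assoc. 104*, 1117–1128.
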